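# On the Role of the Noise Dimension in Adversarial Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for non-additive adversarial attacks carry the square root of the dimension of the noise set. For linear models under additive attacks, this factor is known to be unnecessary. We ask whether it is needed for the simplest non-additive attacks, $x\mapsto x+J(x)\delta$ with $\delta$ in an $m$-dimensional $\ell_p$-ball. For multi-class linear classifiers, we determine the worst-case contribution of such an attack to the uniform generalization error, up to subpolynomial factors, for every $p$ and every relation between $m$ and the sample size $n$. The answer is discontinuous in $p$. If $p=1$, or if the dual exponent is an even integer ($p=2,\frac43,\frac65,\dots$), the noise dimension costs only logarithmic factors. For every other $p$ it costs a factor $m^{1-1/p-o(1)}$ once $n\ge m$, even when all perturbation sets are rotated copies of one ball. The upper bounds reduce covering numbers to estimation from samples. The lower bounds show that rotated norms can decode Reed–Muller codes.

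## 1. Introduction

Small, carefully chosen changes to an input can overturn the prediction of an accurate classifier (Szegedy et al., 2013). The standard defense minimizes the worst-case training loss (Madry et al., 2018), so it is important to know how well this loss generalizes. Mustafa et al. (2022) gave an analysis for general attacks $A(x,\delta)$ that are Lipschitz in the noise $\delta$. They discretize the noise set, which multiplies the usual margin bound by $\sqrt m$, where $m$ is the noise dimension.

Two points remain unclear. First, their analysis has no matching lower bound. For linear models and additive attacks, where the true rate is known, the factor $\sqrt m$ is superfluous. Second, the sharp additive analyses depend on every input having the same perturbation set, up to translation. They give no information once this set turns or stretches with the input.

We therefore study *affine attacks*, $A(x,\delta)=x+J(x)\delta$ with $\|\delta\|_p\le\beta$. They include multiplicative noise, adversarial blur, perturbations in an input-dependent basis, and the linearization of any differentiable transformation. Our question is: **for which $p$ is the price of the noise dimension real?** Our contributions are as follows.

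- For $p\in\{2,\frac43,\frac65,\dots\}$, we replace $\sqrt m$ by a power of $\log m$. This covers arbitrary input-dependent ellipsoids.
- For all other $p\in(1,2)$, the rate is $\min(m,n)^{1-1/p}/\sqrt n$. In high dimension it is thus polynomially slower than $1/\sqrt n$.
- For $p>2$ and $n\ge m$, the attack term in the bound of Mustafa et al. (2022) is optimal up to subpolynomial factors. Rotating a cube with the input is enough to force it.
- We derive fast rates, and show that adversarial training can overfit on $m^{1-o(1)}$ examples.

The table gives the coefficient of $\beta/\sqrt n$ for $n\ge m$, ignoring subpolynomial factors.

| | Additive attacks | Affine attacks, by discretization | Affine attacks, this paper |
|---|---|---|---|
| $p=2,\frac43,\frac65,\dots$ | $1$ | at most $m^{1/2}$ | $1$ |
| other $p\in(1,2)$ | $1$ | at most $m^{1/2}$ | $m^{1-1/p}$, tight |
| $p\in(2,\infty]$ | $m^{1/2-1/p}$ | at most $m^{1-1/p}$ | $m^{1-1/p}$, tight |

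Section 2 reviews related work and Section 3 fixes notation. Section 4 contains the main results, Section 5 applies them, and Section 6 treats fast rates. Proofs are in the appendix.

## 2. Related Work

**Generalization under attacks.** For linear models and additive $\ell_p$-attacks, Rademacher bounds were obtained by Khim & Loh (2018), Yin et al. (2019) and Awasthi et al. (2020). Mustafa et al. (2022) treat general noise functions, motivated by spatial attacks (Engstrom et al., 2019) and attacks in other representations (Awasthi et al., 2021). Anthony & Salehzadeh Nobari (2026) model semantic attacks by input-dependent ellipsoids, which is our case $p=2$. Their uniform bounds depend on the dimension or on the trace of the ellipsoid's matrix.

**Convex losses.** Uniform convergence for convex Lipschitz losses can require a sample size linear in the dimension (Feldman, 2016). Those hard instances are maxima of exponentially many freely chosen functions. Ours are rotations of a single $\ell_q$-norm.

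**Origins of the techniques.** Our covering argument adapts the postselection method for learning quantum states (Aaronson, 2005; Aaronson et al., 2018) to nonlinear functions of a vector. Kerenidis & de Wolf (2004) used several copies of a state in a related way to prove lower bounds for codes. The estimators we use are those for Rényi entropy, where integer orders are known to be easier than other orders (Acharya et al., 2017).

For the lower bound, we follow Briët et al. (2012) in using locally decodable codes to produce large Rademacher averages. Aaronson (2018) decodes a Reed–Muller codeword stored in a quantum state by restricting it to lines. Li et al. (2021) used the Fourier coefficients of $|\sum_t\xi_t|^q$ to separate even from non-even $q$ in subspace sketching. Their separation concerns the dependence on the accuracy, with the information stored in a matrix. Ours concerns the dimension, with the information stored in one unit vector.

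## 3. Problem Setup

Let $\mathcal X=\{x\in\mathbb R^d:\|x\|_2\le\Psi\}$ and $\mathcal Y=[K]$ with $K\ge2$. The sample $S=\{(x_i,y_i)\}_{i=1}^n$ is drawn i.i.d. from a distribution $\mathcal D$. We consider classifiers $x\mapsto Wx$ with
$$W\in\mathbb W=\{W\in\mathbb R^{K\times d}:\|W\|_F\le\Lambda\},$$
and write $W_y$ for the $y$-th row. Fix $p\in[1,\infty]$ and let $1/p+1/q=1$.

**Definition 3.1** (Affine attack)**.** An *affine attack* is a map $A(x,\delta)=x+J(x)\delta$ with noise set $\mathcal B=\{\delta\in\mathbb R^m:\|\delta\|_p\le\beta\}$, where $J:\mathcal X\to\mathbb R^{d\times m}$ is measurable and $\|J(x)\|_{\rm op}\le1$. It is *orthogonal* if $d=m$ and every $J(x)$ is an orthogonal matrix.

Any other uniform bound on $\|J(x)\|_{\rm op}$ can be absorbed into $\beta$. By duality, the smallest margin the attacker can produce is
$$h_W(x,y)=\min_{y'\ne y}\Big\{\langle W_y-W_{y'},x\rangle-\beta\big\|J(x)^\top(W_y-W_{y'})\big\|_q\Big\}.\tag{1}$$
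Let $\mathcal H_{\rm adv}=\{h_W:W\in\mathbb W\}$ and $\varphi_\rho(t)=\min\{1,\max\{0,1-t/\rho\}\}$. The adversarial risks for the margin loss are
$$R_{\rm adv}(W)=\mathbb E\,\varphi_\rho(h_W(x,y)),\qquad \hat R_{\rm adv}(W)=\frac1n\sum_{i=1}^n\varphi_\rho(h_W(x_i,y_i)).$$

We call $p$ *exceptional* if $q\in\{2,4,6,\dots\}\cup\{\infty\}$. Our rates are expressed through
$$\Phi_m(n)=\begin{cases}n^{-1/2}&\text{if $p$ is exceptional},\\ \min(m,n)^{1/q}\,n^{-1/2}&\text{if $p<2$ is not exceptional},\\ m^{1/q}\max(m,n)^{-1/2}&\text{if } p>2.\end{cases}\tag{2}$$
Note that $\sqrt n\,\Phi_m(n)$ is nondecreasing in $n$. Also, $\Phi_m(1)=\max\{\|a\|_q:a\in\mathbb R^m,\|a\|_2\le1\}$, so $\beta\Phi_m(1)$ is the Euclidean radius of $\mathcal B$. In this notation, the method of Mustafa et al. (2022) gives a generalization error of
$$\tilde O\Big(\frac{\Lambda(\Psi+\beta\Phi_m(1))\sqrt m}{\rho\sqrt n}\Big).\tag{3}$$

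We write $\mathcal N_\infty(\epsilon,\mathcal H,S)$ for the least number of $\ell_\infty$-balls of radius $\epsilon$, with arbitrary centers, that cover the restriction of $\mathcal H$ to $S$. A *contraction* is a matrix of operator norm at most one. Constants $C$ are absolute, constants $C_p$ depend only on $p$, and both may change between occurrences. Finally,
$$L=\log(2mnK),\qquad \Gamma(m)=\exp\big(\sqrt{\log m\,\log\log m}\big)=m^{o(1)}.$$

## 4. Main Results

### 4.1. Upper Bounds

We view the squared coordinates of a vector as a probability distribution, and ask how many draws from it are needed to estimate the vector's norm.

**Definition 4.1** (Estimable function)**.** For $a\in\mathbb R^m$ with $\|a\|_2\le1$, let $\pi_a$ be the distribution on $\{0,\dots,m\}$ with $\pi_a(j)=a_j^2$ for $j\ge1$ and $\pi_a(0)=1-\|a\|_2^2$. A real function $F$ on the unit ball is *$(k,\epsilon)$-estimable* if there is a map $\hat F:\{0,\dots,m\}^k\to\mathbb R$ such that, for every $a$ and independent $X_1,\dots,X_k\sim\pi_a$,
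$$\mathbb P\big(|\hat F(X_1,\dots,X_k)-F(a)|\le\epsilon\big)\ge3/4 .$$

Our first lemma turns an estimator for one vector into a cover for many linear images at once.

**Lemma 4.2.** *Let $F$ be $(k,\epsilon)$-estimable and let $T_1,\dots,T_N\in\mathbb R^{m\times D}$ be contractions. Then $\{(F(T_iw))_{i\le N}:\|w\|_2\le1\}$ has an $\epsilon$-cover in $\ell_\infty$ of log-cardinality at most $Ck\log^3(2mNk)$.*

Even exponents enter through the next lemma. For even $q$, the quantity $\|a\|_q^q$ is a collision probability and has an unbiased estimator.

**Lemma 4.3.** *For $1\le q<\infty$ and every integer $k\ge1$, the function $\|\cdot\|_q$ is $(k,C_p\Phi_m(k))$-estimable.*

Together, these lemmas control the adversarial margin class.

**Lemma 4.4.** *There is a constant $C_p\ge\sqrt2$ such that, with $\epsilon_k=C_p\Lambda(\Psi k^{-1/2}+\beta\Phi_m(k))$, every affine attack and every sample $S$ of size $n$ satisfy*
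$$\log\mathcal N_\infty(\epsilon_k,\mathcal H_{\rm adv},S)\le CkL^3\qquad(k=1,\dots,n).$$

Chaining these covers gives our main upper bound.

**Theorem 4.5.** *For every affine attack, every distribution and every $\eta\in(0,1)$, with probability at least $1-\eta$, all $W\in\mathbb W$ satisfy*
$$R_{\rm adv}(W)\le\hat R_{\rm adv}(W)+C_pL^{5/2}\,\frac{\Lambda}{\rho}\Big(\frac{\Psi}{\sqrt n}+\beta\,\Phi_m(n)\Big)+3\sqrt{\frac{\log(2/\eta)}{2n}}.$$

*Remark 4.6.* Compared with (3), the factor $\sqrt m$ on $\Psi$ disappears for every $p$. For exceptional $p$, all polynomial dependence on $m$ disappears. The covering numbers cannot be entirely free of $m$. To see this, index the coordinates by $\sigma\in\{\pm1\}^k$ and let $J(x_i)$ project onto those with $\sigma_i=1$. Then the values $\|J(x_i)^\top e_\sigma\|_q\in\{0,1\}$ realize every pattern on $k=\log_2m$ points.

### 4.2. Lower Bounds

For non-exceptional $p$, the first step is to show that an $\ell_q$-norm can detect the parity of many bits with only a polynomial loss. Write $\chi(z)=\prod_tz_t$ for a sign vector $z$.

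**Lemma 4.7.** *Let $p$ be non-exceptional. There is a constant $\kappa=\kappa(p)$ such that, for every sufficiently large power of two $Q$, there are $M\le Q^\kappa$, a matrix $V\in\mathbb R^{M\times Q}$ with $V^\top V=I$, and $\mu>0$ satisfying*
$$\chi(z)\big(\|Vz\|_q^q-\mu\big)\ge Q^{-\kappa}\qquad\text{for all }z\in\{\pm1\}^Q.$$

No such matrix exists for even $q<Q$, because $\|Vz\|_q^q$ is then a polynomial of degree $q$ and is orthogonal to $\chi$.

We next store a Reed–Muller codeword in the weight vector. Each message bit is the common parity of many disjoint blocks of the codeword, so it can be read by applying $V$ to all these blocks.

**Lemma 4.8.** *Let $p$ be non-exceptional. There is a constant $c=c(p)$ such that the following holds for all sufficiently large $m$, with $\gamma=m^{1/q-1/2}\Gamma(m)^{-c}$. There are an integer $k$ with $m\Gamma(m)^{-c}\le k\le m$, orthogonal matrices $U_1,\dots,U_k\in\mathbb R^{m\times m}$, a number $\tau>0$, and unit vectors $w_\sigma$ such that*
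$$\sigma_i\big(\|U_i^\top w_\sigma\|_q-\tau\big)\ge\gamma\qquad\text{for all }\sigma\in\{\pm1\}^k,\ i\in[k].\tag{4}$$
*Moreover, there are orthonormal vectors $v_0,\dots,v_k$ with $\langle w_\sigma,v_0\rangle=1/\sqrt2$ and $\langle w_\sigma,v_i\rangle=0$ for all $\sigma$ and all $i\ge1$.*

This yields a lower bound matching the attack term of Theorem 4.5.

**Theorem 4.9.** *Let $p$ be non-exceptional, let $\bar m=\min(m,n)$ be sufficiently large in terms of $p$, and suppose that $\Lambda\beta\Phi_m(1)\le\rho\le\Lambda\Psi/4$. For every $K\ge2$, there are an orthogonal attack in dimension $d=m$ and a distribution such that*
$$\mathbb E\sup_{W\in\mathbb W}\big(R_{\rm adv}(W)-\hat R_{\rm adv}(W)\big)\ \ge\ \Gamma(\bar m)^{-C_p}\,\frac{\Lambda\beta}{\rho}\,\Phi_m(n).$$

*Remark 4.10.* For $m=n$, the attack term has order $n^{-1/2}$ at $p=4/3$, order $n^{-1/6}$ at $p=3/2$, and order $n^{-1/38}$ at $p=1.9$, up to $n^{o(1)}$. At $p=2$ it returns to $n^{-1/2}$. These jumps are possible because the constants and the required size of $\bar m$ depend on $p$.

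*Remark 4.11.* Theorem 4.9 concerns bounds that hold uniformly over $\mathbb W$, as (3) does. It is not a lower bound for every learning algorithm. Regularized minimization of a convex surrogate can generalize without uniform convergence (Shalev-Shwartz et al., 2010).

## 5. Applications

### 5.1. Ellipsoidal Attacks

Suppose that the attacker may move $x$ anywhere in $\{x+\Sigma(x)^{1/2}\delta:\|\delta\|_2\le\beta\}$, where $\Sigma(x)$ is positive semidefinite. Applying Theorem 4.5 with $p=2$ and rescaling gives the following.

**Corollary 5.1.** *If $\Sigma(x)$ has rank at most $m$ and largest eigenvalue at most $\lambda^*$ for all $x$, then with probability at least $1-\eta$, all $W\in\mathbb W$ satisfy*
$$R_{\rm adv}(W)\le\hat R_{\rm adv}(W)+CL^{5/2}\,\frac{\Lambda(\Psi+\beta\sqrt{\lambda^*})}{\rho\sqrt n}+3\sqrt{\frac{\log(2/\eta)}{2n}}.$$

*Remark 5.2.* The Rademacher bound of Anthony & Salehzadeh Nobari (2026) involves $\operatorname{tr}\Sigma(x)$, which can be as large as $m\lambda^*$. The corollary shows that the top eigenvalue, their attackability index, suffices up to logarithms. Our covering argument conditions on the sample, so $\Sigma$ may also depend on the label or on the raw text behind an embedding $x$.

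### 5.2. $\ell_\infty$-Perturbations in an Input-Dependent Basis

An orthogonal attack with $p=\infty$ changes each coefficient of $x$ by at most $\beta$, in an orthonormal basis that may depend on $x$. Theorem 4.9 specializes as follows.

**Corollary 5.3.** *Let $n\ge d$, let $d$ be large, and suppose that $\Lambda\beta\sqrt d\le\rho\le\Lambda\Psi/4$. For some such attack and some distribution, the expected uniform generalization error is at least*
$$\frac{\Lambda\beta\,d^{\,1-o(1)}}{\rho\sqrt n}.$$

*Remark 5.4.* Mustafa et al. (2022, Remark 5.6) observe that their bound grows linearly in $d$, while analyses specific to additive attacks give $\sqrt d$. Their proof also covers input-dependent bases. At that level of generality, the linear growth is essentially correct.

*Remark 5.5.* The classifiers in our lower bound have one nonzero row. Each can be computed by a ReLU network with two hidden units, so the lower bound also applies to network classes containing these networks. Mustafa et al. (2022) suggest that, under additive attacks, first reducing the input dimension should remove the cost of the noise dimension. This cannot extend to orthogonal attacks, since our classifiers reduce the input to a single dimension.

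## 6. Fast Rates

Because Lemma 4.4 gives $\ell_\infty$-covers, it also yields $1/n$ rates when the adversarial training loss vanishes. Put $\lambda=\Lambda\beta/\rho$ and
$$\nu=\begin{cases}\lambda^2&\text{if $p$ is exceptional},\\ \min\{\lambda^2m^{2/q},\ \lambda^{2q/(q-2)}\}&\text{if $p<2$ is not exceptional},\\ \lambda^2m^{2/q}&\text{if }p>2.\end{cases}$$

**Theorem 6.1.** *For every affine attack, with probability at least $1-\eta$, every $W\in\mathbb W$ with $\hat R_{\rm adv}(W)=0$ satisfies*
$$\mathbb P\big(h_W(x,y)\le0\big)\le\frac{C_pL^3\big(1+\Lambda^2\Psi^2/\rho^2+\nu\big)+C\log(2/\eta)}{n}.$$

The dimension in this bound reflects actual overfitting by a minimizer of the adversarial training loss.

**Proposition 6.2.** *In the setting of Lemma 4.8, let $\Lambda=\Psi=1$, $\beta=1/(4\Phi_m(1))$ and $\rho=\beta\gamma$. There are an orthogonal attack and a distribution such that, for every sample of size $n\le k/2$, some $W\in\mathbb W$ has $\hat R_{\rm adv}(W)=0$ and $\mathbb P(h_W(x,y)<0)\ge1/2$.*

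*Remark 6.3.* Here $k=m^{1-o(1)}$, while Theorem 6.1 shows that $m^{1+o(1)}$ examples suffice for fixed $K$ and fixed accuracy. For $p>2$ we have $\rho=m^{-o(1)}$. Thus, for $K=2$, the additive attack with the same noise set and margin needs only $m^{o(1)}$ examples. By Corollary 5.1, so does every ellipsoidal attack of the same Euclidean radius.

## 7. Conclusion

For affine attacks on linear classifiers, the noise dimension is almost free when $p=1$ or the dual exponent is an even integer. For every other $p$ it has a polynomial cost, whose exponent we determined. We have not optimized the logarithmic factors, and we do not know whether the factor involving $\Gamma$ can be removed. In particular, it remains open whether orthogonal $\ell_\infty$-attacks can force polynomially many examples at constant normalized margin and constant accuracy.

## A. Proofs of the Upper Bounds in Section 4.1

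We begin with the covering lemma. For each $w$, we construct an approximation of $(F(T_iw))_i$ that has a short description.

*Proof of Lemma 4.2.* Only the projection of $w$ onto the span of the rows of the $T_i$ matters, and this span has dimension at most $mN$. After adding coordinates on which all $T_i$ vanish, we may assume that $D=2mN$ and $\|w\|_2=1$.

Let $r$ be the least odd integer with $r\ge32\log(320k\log_2D)$, and put $s=kr$. Let $\tilde F:\{0,\dots,m\}^s\to\mathbb R$ be the median of $r$ independent runs of $\hat F$. By Hoeffding's inequality, its error exceeds $\epsilon$ with probability at most $e^{-r/8}$. Put $t^*=\lceil s\log_2D\rceil+3$. Since $t^*\le5kr\log_2D$ and $r\le32e^{r/32}$,
$$t^*e^{-r/16}\le1/2.\tag{5}$$

Let $a_{ij}\in\mathbb R^D$ be the $j$-th row of $T_i$. Define $E_{ij}=a_{ij}a_{ij}^\top$ for $j\ge1$ and $E_{i0}=I-T_i^\top T_i$. For each $i$, these matrices are positive semidefinite and sum to $I$. For $\Omega\subset\mathbb R$, set
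$$E_i(\Omega)=\sum_{(j_1,\dots,j_s):\ \tilde F(j_1,\dots,j_s)\in\Omega}E_{ij_1}\otimes\cdots\otimes E_{ij_s}.$$
Then $0\preceq E_i(\Omega)\preceq E_i(\mathbb R)=I$. With $\psi=w^{\otimes s}$, the number $\psi^\top E_i(\Omega)\psi$ is the probability that $\tilde F\in\Omega$ when the draws come from $\pi_{T_iw}$.

For a nonzero $D^s\times D^s$ matrix $B$, the map
$$\Omega\mapsto\operatorname{tr}(B^\top E_i(\Omega)B)/\|B\|_F^2$$
is a finitely supported probability measure. Let $c_i(B)$ be its smallest median.

Given $w$, start from $B_0=I$ and proceed as follows. If $|F(T_iw)-c_i(B_t)|\le\epsilon$ for all $i$, stop. Otherwise choose a violating index $i$, and let $\Omega$ be the open half-line with endpoint $c_i(B_t)$ that contains $F(T_iw)$. Put $E=E_i(\Omega)$ and $B_{t+1}=EB_t$.

Since $E^2\preceq E$ and $c_i(B_t)$ is a median,
$$\|B_{t+1}\|_F^2\le\operatorname{tr}(B_t^\top EB_t)\le\tfrac12\|B_t\|_F^2.\tag{6}$$
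Since $\Omega$ contains every point within $\epsilon$ of $F(T_iw)$, we also have
$$\|(I-E)\psi\|_2^2\le\psi^\top(I-E)\psi\le e^{-r/8}.$$
Therefore
$$\|B_{t+1}\psi-\psi\|_2\le\|E(B_t\psi-\psi)\|_2+\|E\psi-\psi\|_2\le\|B_t\psi-\psi\|_2+e^{-r/16}.$$
By (5), $\|B_t\|_F\ge\|B_t\psi\|_2\ge1/2$ at every step $t\le t^*$. In particular, the medians are defined. If step $t^*$ were reached, (6) would give $\|B_{t^*}\|_F^2\le D^s2^{-t^*}\le1/8$, a contradiction.

The procedure therefore stops in fewer than $t^*$ steps. Its output $(c_i(B_t))_{i\le N}$ depends on $w$ only through the chosen indices and the directions of the half-lines. The possible outputs thus form an $\epsilon$-cover with at most $(2N+1)^{t^*}$ elements. Finally, $t^*\log(2N+1)\le Ck\log^3(2mNk)$. □

*Proof of Lemma 4.3.* We first treat non-even $q$ with the plug-in estimator. Let $N_j$ count the draws equal to $j$, and put $\lambda_j=ka_j^2$ and $\hat a_j=\sqrt{N_j/k}$. Fix $u=\max(q,2)$. Rosenthal's inequality gives
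$$\mathbb E|N_j-\lambda_j|^u\le C_p(\lambda_j+\lambda_j^{u/2}).$$
If $\lambda_j\ge1$, use $|\sqrt{N_j}-\sqrt{\lambda_j}|\le|N_j-\lambda_j|/\sqrt{\lambda_j}$. If $\lambda_j<1$, the same difference is at most $|N_j-\lambda_j|$ when $N_j\ge1$, and equals $\sqrt{\lambda_j}$ when $N_j=0$. In both cases,
$$\mathbb E\big|\sqrt{N_j}-\sqrt{\lambda_j}\big|^u\le C_p\min(1,\lambda_j).$$
Since $\sum_j\lambda_j\le k$, summing over $j\in[m]$ gives
$$\mathbb E\big\|\hat a-|a|\big\|_u^u\le C_p\min(m,k)\,k^{-u/2},$$
where $|a|$ is taken coordinatewise. Set $\hat F=\|\hat a\|_q$. For $q>2$, the claim follows from Markov's inequality. For $q<2$, combine Markov's inequality with $\|\cdot\|_q\le m^{1/q-1/2}\|\cdot\|_2$ and
$$m^{1/q-1/2}\sqrt{\min(m,k)/k}=\Phi_m(k).$$

Now let $q=2r$ with $r$ an integer, and put $\theta=\|a\|_q\le1$. If $k<r$, the estimator $0$ suffices. Otherwise, let $Z$ be the fraction of $r$-subsets of $[k]$ whose draws are all equal and nonzero. Then $\mathbb EZ=\theta^q$.

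The indicators of disjoint subsets are independent. If two subsets share exactly $l\ge1$ elements, the product of their indicators has mean
$$\sum_j|a_j|^{4r-2l}\le\theta^{4r-2l},$$
because $4r-2l\ge q$. The fraction of such pairs is at most $\binom rl(r/k)^l$. With $\bar\theta=\max(\theta,k^{-1/2})$, it follows that
$$\operatorname{Var}Z\le\sum_{l=1}^r\binom rl\Big(\frac rk\Big)^l\theta^{4r-2l}\le C_p\,k^{-1}\bar\theta^{\,2q-2}.$$
By Chebyshev's inequality, $|Z-\theta^q|\le C_pk^{-1/2}\bar\theta^{\,q-1}$ with probability at least $3/4$. If $\theta\ge k^{-1/2}$, use $|Z^{1/q}-\theta|\le|Z-\theta^q|/\theta^{q-1}$. Otherwise, use $|Z^{1/q}-\theta|\le|Z-\theta^q|^{1/q}$. In either case, $\hat F=Z^{1/q}$ has error at most $C_pk^{-1/2}$. □

For the linear terms in (1), we use the following known bound.

**Lemma A.1** (Zhang, 2002)**.** *Let $a_1,\dots,a_N$ have Euclidean norm at most one and let $0<\epsilon\le1$. Then $\{(\langle a_i,w\rangle)_{i\le N}:\|w\|_2\le1\}$ has an $\epsilon$-cover in $\ell_\infty$ of log-cardinality at most $C\epsilon^{-2}\log(2N/\epsilon)$.*

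*Proof of Lemma 4.4.* Put $w=\operatorname{vec}(W)/\Lambda$. For $y\ne y'$, write $W_y-W_{y'}=\sqrt2\Lambda P_{yy'}w$, where $P_{yy'}$ is a contraction. By (1),
$$h_W(x_i,y_i)=\sqrt2\Lambda\min_{y'\ne y_i}\big\{\langle P_{y_iy'}^\top x_i,w\rangle-\beta\|T_{iy'}w\|_q\big\},\qquad T_{iy'}=J(x_i)^\top P_{y_iy'}.$$
There are fewer than $nK$ pairs $(i,y')$, and each $T_{iy'}$ is a contraction.

Lemma A.1 covers the linear terms at scale $\Psi k^{-1/2}$. For $q<\infty$, Lemmas 4.2 and 4.3 cover the norms at scale $C_p\Phi_m(k)$. For $q=\infty$, apply Lemma A.1 at scale $k^{-1/2}$ to all rows of all $T_{iy'}$, of which there are at most $mnK$.

Since $k\le n$, each cover has log-cardinality at most $CkL^3$. Take their product and use that the minimum is 1-Lipschitz with respect to $\ell_\infty$. □

*Proof of Theorem 4.5.* Let $\mathfrak R_S(\mathcal H)=\mathbb E_\sigma\sup_{h\in\mathcal H}\frac1n\sum_i\sigma_ih(x_i,y_i)$, with independent uniform signs $\sigma_i$. The Rademacher bound and the contraction lemma (Mohri et al., 2018) give, with probability at least $1-\eta$,
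$$\sup_W\big(R_{\rm adv}(W)-\hat R_{\rm adv}(W)\big)\le\frac2\rho\,\mathfrak R_S(\mathcal H_{\rm adv})+3\sqrt{\frac{\log(2/\eta)}{2n}}.$$

Let $j^*=\lfloor\log_2n\rfloor$. For $h\in\mathcal H_{\rm adv}|_S$ and $0\le j\le j^*$, let $h_j$ be a nearest point in the cover of Lemma 4.4 with $k=2^j$. Put $h_{-1}=0$, and note that
$$\|h\|_\infty\le\sqrt2\Lambda(\Psi+\beta\Phi_m(1))\le\epsilon_1.$$
Since $\sqrt k\,\epsilon_k$ is nondecreasing,
$$\|h_j-h_{j-1}\|_\infty\le3\epsilon_n\sqrt{n/2^j},\qquad\|h-h_{j^*}\|_\infty\le\sqrt2\,\epsilon_n.$$
The increment $h_j-h_{j-1}$ takes at most $\exp(C2^jL^3)$ values. By Massart's lemma, $N$ vectors with entries bounded by $b$ have Rademacher complexity at most $b\sqrt{2\log N/n}$. Each level therefore contributes at most $C\epsilon_nL^{3/2}$. Summing over the levels and adding the remainder gives $\mathfrak R_S(\mathcal H_{\rm adv})\le C\epsilon_nL^{5/2}$. □

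## B. Proofs of the Lower Bounds in Section 4.2

Throughout this section, $q\in[1,\infty)$ is not an even integer.

*Proof of Lemma 4.7.* Assume $Q\ge4$ and $Q>q$. Let $\xi$ be uniform on $\{\pm1\}^Q$, and put
$$X=\sum_t\xi_t,\qquad\alpha=\mathbb E|X|^q,\qquad b=\mathbb E[\chi(\xi)|X|^q].$$
We first show that $|b|\ge1/Q$ for large $Q$.

Choose the integer $l\ge0$ with $2l<q<2l+2$, and let $P$ be the Taylor polynomial of the cosine of degree $2l$. The integral
$$I_q=\int_0^\infty(\cos t-P(t))\,t^{-q-1}\,dt$$
converges absolutely. It is nonzero because $\cos t-P(t)$ has constant sign. A change of variables gives, for every real $x$,
$$I_q|x|^q=\int_0^\infty(\cos(xt)-P(xt))\,t^{-q-1}\,dt.$$
Now $\mathbb E[\chi(\xi)P(Xt)]=0$, since $P$ has degree less than $Q$. Also $\mathbb E[\chi(\xi)e^{\mathrm iXt}]=(\mathrm i\sin t)^Q=\sin^Qt$, since $4$ divides $Q$. Hence
$$|b|=\frac1{|I_q|}\int_0^\infty\frac{\sin^Qt}{t^{q+1}}\,dt.$$
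The integrand is nonnegative, and $\sin^Qt\ge1/2$ for $|t-\pi/2|\le Q^{-1/2}$. Thus $|b|\ge Q^{-1/2}/C_p\ge1/Q$ for large $Q$.

Let $H\in\{\pm1\}^{Q\times Q}$ be the Sylvester–Hadamard matrix. It satisfies $H^\top H=QI$. Each row has $0$ or $Q/2$ negative entries, and hence has parity $1$. Let $\zeta$ be uniform on the sign vectors of parity $1$.

For fixed $z$, every entry of $H\operatorname{diag}(\zeta)z$ is distributed as $X$ conditioned on $\chi(\xi)=\chi(z)$. This conditioning has density $1+\chi(z)\chi(\xi)$. Consequently,
$$Y(z)=Q^{-1}\|H\operatorname{diag}(\zeta)z\|_q^q\in[0,Q^q]\quad\text{has mean}\quad\alpha+\chi(z)b.$$

Let $\bar Y(z)$ be its average over $R=\lceil Q^{2q+4}\rceil$ independent copies $\zeta_1,\dots,\zeta_R$. By Hoeffding's inequality, $\bar Y(z)$ deviates from its mean by more than $1/(2Q)$ with probability at most $2e^{-Q^2/2}<2^{-Q}$. We can therefore fix $\zeta_1,\dots,\zeta_R$ such that no $z$ has such a deviation.

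Put $M=RQ$, and form $V$ by stacking the matrices $M^{-1/2}H\operatorname{diag}(\zeta_j)$. Then $V^\top V=I$ and $\|Vz\|_q^q=M^{1-q/2}\bar Y(z)$. With $\mu=M^{1-q/2}\alpha$,
$$\operatorname{sign}(b)\,\chi(z)\big(\|Vz\|_q^q-\mu\big)\ge\frac{M^{1-q/2}}{2Q}.$$
If $b<0$, negate the first column of $V$. Since $M$ is polynomial in $Q$, the claim follows for a suitable $\kappa$. □

*Proof of Lemma 4.8.* **Parameters.** Write $\Gamma=\Gamma(m)$. Choose a power of two $Q\in[\Gamma,2\Gamma)$ and take $V,M,\mu$ from Lemma 4.7. Let $s$ be the largest integer such that $N:=Q^s\le m/(3M)$. Then
$$N\ge\frac{m}{3Q^{\kappa+1}},\qquad s\le\sqrt{\frac{\log m}{\log\log m}}.$$
For large $m$, we have $2\le s\le Q/2$ and $(2s)^s\le\Gamma$.

Let $\mathbb F$ be the field with $Q$ elements, and choose $G\subset\mathbb F$ with $|G|=\lfloor Q/s\rfloor$. Put $k=|G|^s$, so that $N/\Gamma\le k\le N$. Identify $[k]$ with $G^s\subset\mathbb F^s$.

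**Encoding.** Fix a surjective homomorphism $\omega:(\mathbb F,+)\to\{\pm1\}$, which exists because $\mathbb F$ has characteristic two. For $\sigma\in\{\pm1\}^k$, interpolation gives a polynomial $g_\sigma:\mathbb F^s\to\mathbb F$, of degree less than $|G|$ in each variable, with $\omega(g_\sigma(i))=\sigma_i$ for all $i\in G^s$. Its total degree is at most $Q-s\le Q-2$.

Since $\sum_{t\in\mathbb F}t^e=0$ for $0\le e\le Q-2$, the values of $g_\sigma$ on any affine line sum to zero. Hence every line $\ell$ through $i\in G^s$ satisfies
$$\prod_{u\in\ell\setminus\{i\}}\omega(g_\sigma(u))=\sigma_i.\tag{7}$$
Let $z_\sigma\in\{\pm1\}^{2N}$ consist of the $N$ values $\omega(g_\sigma(u))$, $u\in\mathbb F^s$, followed by $N$ ones.

**Decoding.** Fix $i$. There are $B=(N-1)/(Q-1)\ge N/Q$ lines through $i$, and they are disjoint once $i$ is removed. Add to each punctured line its own coordinate from the second half of $z_\sigma$. This gives $B$ disjoint blocks of $Q$ coordinates, chosen independently of $\sigma$. By (7), $z_\sigma$ has parity $\sigma_i$ on each block.

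Let $T_i$ apply $V$ to each block and leave the other $2N-BQ$ coordinates unchanged. This is a Euclidean isometry with at most $BM+2N\le m$ output coordinates. Pad its output with zeros to length $m$. With $\tau_0^q=2N-BQ+B\mu$, Lemma 4.7 gives
$$\sigma_i\big(\|T_iz_\sigma\|_q^q-\tau_0^q\big)\ge BQ^{-\kappa}\ge NQ^{-\kappa-1}.$$

Every entry of $T_iz_\sigma$ has absolute value at most $\sqrt Q$, so $\|T_iz_\sigma\|_q\le m^{1/q}\sqrt Q$. Taking $\sigma_i=1$ shows that $\tau_0$ obeys the same bound. The mean value theorem now gives
$$\sigma_i\big(\|T_iz_\sigma\|_q-\tau_0\big)\ge\frac{NQ^{-\kappa-1}}{q\,(m^{1/q}\sqrt Q)^{q-1}}\ge m^{1/q}\,\Gamma^{-C_p}.$$

**Normalization.** Put $w_\sigma=(z_\sigma,0)/\sqrt{2N}\in\mathbb R^m$ and $\tau=\tau_0/\sqrt{2N}$. Complete the orthonormal columns of $T_i$ to an orthogonal matrix $U_i^\top$. Since $2N\le m$, both (4) and the bound on $k$ hold for a suitable $c$.

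Finally, let $v_0$ be the normalized indicator of coordinates $N+1,\dots,2N$. Let $v_1,\dots,v_k$ be distinct coordinate vectors among the last $m-2N\ge k$ coordinates. □

*Proof of Theorem 4.9.* Apply Lemma 4.8 in dimension $\bar m$, so that $2\le k\le n$. To pass to dimension $m$, put $t=\lfloor m/\bar m\rfloor$ if $q<2$, and $t=1$ if $q>2$. Replace each vector $u$ among the $w_\sigma$ and $v_i$ by $t^{-1/2}(u,\dots,u,0)\in\mathbb R^m$. Replace each $U_i$ by $\operatorname{diag}(U_i,\dots,U_i,I)$, again with $t$ copies.

Inner products are preserved, and (4) holds with $\tau$ and $\gamma$ multiplied by $t^{1/q-1/2}$. We keep the same names for the new objects. Since $t\bar m\ge m/2$ when $q<2$, definition (2) gives in both cases
$$\gamma\sqrt{k/n}\ge\Gamma(\bar m)^{-C_p}\Phi_m(n).\tag{8}$$
The norms in (4) lie in $[0,\Phi_m(1)]$. Hence $\tau\le\Phi_m(1)$ and $2\gamma\le\Phi_m(1)$.

Define the distinct points
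$$x^{(i)}=\sqrt2\Big(\beta\tau+\frac\rho{2\Lambda}\Big)v_0+\frac\Psi2v_i,\qquad i\in[k].$$
By the assumptions on $\rho$, the coefficient of $v_0$ is at most $3\sqrt2\,\Psi/8$, so $x^{(i)}\in\mathcal X$. Set $J(x^{(i)})=U_i$, and $J=I$ elsewhere. Let $\mathcal D$ be uniform on the pairs $(x^{(i)},1)$.

Let $W^\sigma$ have first row $\Lambda w_\sigma$ and all other rows zero. By (1),
$$h_{W^\sigma}(x^{(i)},1)=\frac\rho2-\Lambda\beta\big(\|U_i^\top w_\sigma\|_q-\tau\big).$$
Write $\ell_i(\sigma)$ for the corresponding loss. Since $\Lambda\beta\gamma/\rho\le1/2$, inequality (4) implies
$$\sigma_i\big(\ell_i(\sigma)-\tfrac12\big)\ge\Lambda\beta\gamma/\rho.$$

Let $n_i$ count the occurrences of $x^{(i)}$ in the sample, and choose $\sigma_i$ to be the sign of $1/k-n_i/n$, with ties broken arbitrarily. These differences sum to zero, so
$$R_{\rm adv}(W^\sigma)-\hat R_{\rm adv}(W^\sigma)=\sum_i\Big(\frac1k-\frac{n_i}n\Big)\Big(\ell_i(\sigma)-\frac12\Big)\ge\frac{\Lambda\beta\gamma}{\rho n}\sum_i\Big|n_i-\frac nk\Big|.$$

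The centered binomial variable $Z=n_i-n/k$ has variance $v\ge n/(2k)\ge1/2$ and fourth moment at most $3v^2+v\le5v^2$. By Hölder's inequality,
$$\mathbb E|Z|\ge\frac{v^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\sqrt{\frac n{10k}}.$$
The expected gap is therefore at least $(\Lambda\beta\gamma/\rho)\sqrt{k/(10n)}$. Inequality (8) finishes the proof. □

## C. Proofs of the Results in Section 6

We use the standard double-sample bound for margins.

**Lemma C.1** (Shawe-Taylor et al., 1998)**.** *For a class $\mathcal H$ of real functions, with probability at least $1-\eta$, every $h\in\mathcal H$ that is at least $\rho$ on all $n$ sample points satisfies*
$$\mathbb P(h\le0)\le\frac Cn\Big(\sup_{|S'|=2n}\log\mathcal N_\infty(\rho/3,\mathcal H,S')+\log\frac2\eta\Big).$$

*Proof of Theorem 6.1.* Let $k$ be the least positive integer with $\epsilon_k\le\rho/3$. For exceptional $p$, we have $\Phi_m(k)=k^{-1/2}$. Otherwise $\Phi_m(k)\le m^{1/q}k^{-1/2}$, and for $q>2$ also $\Phi_m(k)\le k^{1/q-1/2}$. Solving these inequalities for $k$ gives
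$$k\le C_p(1+\Lambda^2\Psi^2/\rho^2+\nu).$$
If $k>2n$, the claimed bound exceeds one. Otherwise, apply Lemma 4.4 to samples of size $2n$. The condition $\hat R_{\rm adv}(W)=0$ means that $h_W\ge\rho$ on the sample, so Lemma C.1 gives the claim. □

*Proof of Proposition 6.2.* Take the objects of Lemma 4.8, and put $x^{(i)}=\sqrt2\beta\tau v_0+v_i/2$. Since $\beta\tau\le1/4$, these points lie in the unit ball. Define $J$, $\mathcal D$ and $W^\sigma$ as in the proof of Theorem 4.9. Then
$$h_{W^\sigma}(x^{(i)},1)=\beta\big(\tau-\|U_i^\top w_\sigma\|_q\big).$$
Set $\sigma_i=-1$ if $x^{(i)}$ occurs in the sample, and $\sigma_i=1$ otherwise. By (4), the adversarial margin is at least $\rho$ on every observed point and at most $-\rho$ on every unobserved point. At least half of the $k$ points are unobserved. □
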